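\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}{Result}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bM}{\mathbf{M}}

\title{Past $n/2$ non-Clifford gates: tight sample bounds\\ for testing doped Clifford circuits on large qudits}
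\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allcock, Doriguello, Ivanyos, and Santha (arXiv'25) showed that $O(n)$ copies distinguish a Haar-random state of $n$ qudits from the output of a Clifford circuit with $t<n/2$ arbitrary single-qudit gates, however large the local dimension $d$ is. We prove that no bound independent of $d$ can allow even one more gate. We also determine the dependence on $d$ for all $n/2\leq t<n$, against arbitrary collective measurements. For fixed $n\geq 4$ and $d\to\infty$ through all integers, the number of copies needed is:
\begin{itemize}
\item $\Theta(\log d/\log\log d)$ if $t=n/2$;
\item $\Theta(d^{(2t-n)/(t-1)})$ if $n/2<t<n$.
\end{itemize}
For growing $n$ we obtain $\Theta(d^{2-n/t})$ with absolute constants, provided that $d\leq 2^n$ is prime and $n^3\leq d^{2-n/t}\leq\sqrt{d/n}$. The upper bounds are information-theoretic. The lower bounds are unconditional. Above $n/2$ they come from state designs of order polynomial in $d$, and this order is optimal, up to a constant factor, for the number of non-Clifford gates used.
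\end{abstract}

\tableofcontents

\section{Introduction}

A Clifford circuit with a few non-Clifford gates, called a \emph{doped} Clifford circuit, is the standard model for asking how much magic it takes to imitate a Haar-random state. On qubits, Grewal, Iyer, Kretschmer, and Liang~\cite{GIKL} proved that Bell difference sampling detects the output of any $n$-qubit circuit with fewer than $n/2$ single-qubit non-Clifford gates. Allcock, Doriguello, Ivanyos, and Santha~\cite{ADIS} carried this over to every local dimension $d$, using a version of Bell sampling built on Lagrange's four-square theorem.

Their theorem has a feature with no counterpart on qubits. A single-qudit gate has about $d^2$ parameters, and yet the test uses $O(n)$ copies regardless of $d$. The test relies on a Pauli symmetry that survives the doping, and $n/2$ gates are enough to remove all such symmetries. This leaves two possibilities. The value $n/2$ could be a limitation of Bell sampling alone, so that some other measurement remains dimension-free for more gates. Or the problem itself could change at $n/2$.

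In this work, we show that the problem changes, and we find the exact dependence on $d$ from $n/2$ up to $n-1$ gates.

\subsection{Testing doped Clifford circuits}

A state in $(\CC^d)^{\otimes n}$ is \emph{$t$-doped} if it is obtained from $|0\rangle^{\otimes n}$ by Clifford gates over $\ZZ_d$ and at most $t$ arbitrary single-qudit unitaries. As in~\cite{ADIS}, there are no additional qudits and no measurements. Let $N(n,t,d)$ be the least $k$ such that some measurement on $k$ copies accepts every $t$-doped state with probability at least $\frac23$ and accepts a Haar-random state with probability at most $\frac13$. The test of~\cite{ADIS} gives $N(n,t,d)=O(n)$ for $t<n/2$ and all large $d$.

\begin{result}\label{res:main}
Fix $n\geq 4$. As $d\to\infty$ through all integers, with constants depending on $n$,
\[
N(n,t,d)=\begin{cases}
\Theta\big(\log d/\log\log d\big) &\text{if } t=n/2,\\[2pt]
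\Theta\big(d^{\frac{2t-n}{t-1}}\big) &\text{if } n/2<t<n.
\end{cases}
\]
\end{result}

On four qudits, for instance, one, two and three gates require $\Theta(1)$, $\Theta(\log d/\log\log d)$ and $\Theta(d)$ copies, respectively.

The exponent has a short explanation. Once the Clifford gates are fixed, $|\psi\rangle^{\otimes k}$ is a polynomial of degree $k$ in the entries of each remaining gate. These vectors therefore span roughly $(d^{2k}/k!)^t$ dimensions at most, whereas Haar-random states fill roughly $d^{nk}/k!$. The first number falls below the second when $k^{t-1}$ is of order $d^{2t-n}$.

Our main contribution is the converse: there is a circuit for which no measurement does better than this count. It consists of fixed linear maps on $\ZZ_d^n$ interleaved with Haar-random single-qudit gates, and its analysis has three steps. First, we replace the Haar-random gates by Gaussian matrices. A truncation makes this valid for all $k=o(d)$, well past the birthday bound $\sqrt d$. Second, the overlap of two outputs becomes a Gaussian multilinear form with non-negative coefficients. We use non-negativity to sharpen a moment bound of Lata\l{}a~\cite{Lat}, which loses a factor exponential in $k$, to one that loses only $1+o(1)$. Third, the norms in that bound are controlled by ranks of integer matrices. For each norm we find a circuit made of Bell pairs and at most one GHZ state that has the required rank. A generic circuit then has all the required ranks at once.

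A simpler construction, based on Reed--Solomon codes, is tight with absolute constants in part of the range $n/2<t<2n/3$. It already applies when $d$ is polynomial in $n$.

\begin{result}\label{res:uniform}
Let $n\geq4$, let $d\leq 2^n$ be prime, and suppose that $n^3\leq d^{2-n/t}\leq\sqrt{d/n}$. Then
\[
\tfrac14\, d^{2-n/t}\leq N(n,t,d)\leq 120\, d^{2-n/t}.
\]
\end{result}

For example, $t=3n/5$ gives $N=\Theta(d^{1/3})$ for all primes $n^9\leq d\leq 2^n$. Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|}
\hline
Gates & Work & Sample complexity & Remarks\\ \hline\hline
$t<n/2$ & \cite{GIKL} & $O(n)$ & $d=2$; time-efficient\\ \hline
$t<n/2$ & \cite{ADIS} & $O(n)$ & $d\geq 2$; time-efficient\\ \hline
$t=n/2$ & Result~\ref{res:main} & $\Theta(\log d/\log\log d)$ & fixed $n\geq4$, $d\to\infty$\\ \hline
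$n/2<t<n$ & Result~\ref{res:main} & $\Theta(d^{(2t-n)/(t-1)})$ & fixed $n\geq4$, $d\to\infty$\\ \hline
$n^3\leq d^{2-n/t}\leq\sqrt{d/n}$ & Result~\ref{res:uniform} & $\Theta(d^{2-n/t})$ & prime $d\leq2^n$; uniform in $n$\\ \hline
\end{tabular}
\caption{Copies needed to distinguish $t$-doped states from Haar-random states with constant success probability.}
\label{tab:results}
\end{table}

\subsection{Applications to designs and pseudorandomness}

The same bounds give the exact non-Clifford cost of state designs of high order.

\begin{result}\label{res:design}
Fix $n\geq4$ and $\beta\in(0,1)$ such that $\frac{n-\beta}{2-\beta}$ is not an integer. For all large $d$, the least $t$ for which some ensemble of $t$-doped states is a $\frac14$-approximate $\lfloor d^\beta\rfloor$-design in trace distance is $\big\lceil\frac{n-\beta}{2-\beta}\big\rceil$.
\end{result}

The pseudorandomness bound of~\cite{ADIS} is also attained on large qudits.

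\begin{result}\label{res:prs}
Fix $n\geq4$ and let $d=2^\lambda$, where $\lambda$ is the security parameter. If quantum-secure one-way functions exist, then so do pseudorandom states that are $(\lfloor n/2\rfloor+1)$-doped. For odd $n$, this equals the lower bound $\lceil n/2\rceil$ of~\cite{ADIS}.
\end{result}

\paragraph*{Related work.}
Designs from doped circuits were constructed by Haferkamp et al.~\cite{HMH}. On qubits, $O(k^2)$ gates suffice for approximate state $k$-designs when $k=O(\sqrt n)$~\cite{LOH,ZVGB}, and random doped circuits on qudits are studied in~\cite{MT,Spe}. These works average over random Clifford layers. Our main construction has fixed Clifford layers, and the order $k$ is unbounded while $n$ and $t$ stay fixed. Fixed circuits with randomness on a single qudit are considered at long times in~\cite{RKB}, and frame potentials of random circuits at large local dimension in~\cite{HJ}. We know of no earlier work that determines the growth of $N(n,t,d)$ with $d$ in the range of Result~\ref{res:main}.

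Several of our tools have precedents. The dimension count of Section~\ref{sec:upper} is the method used in~\cite[Proposition~1]{Gen} for locally rotated stabiliser states of qubits. Lemma~\ref{lem:reconstruct} adapts the collision argument for random phase states~\cite{JLS}; a related link between unique decoding and designs appears in~\cite{AAGW}. Lemma~\ref{lem:compare} is in the spirit of~\cite{Har}. Cumulant bounds for Gaussian multilinear forms in terms of contractions go back at least to~\cite{ST}, and bounding a graph sum by ordering its vertices is an idea of Mingo and Speicher~\cite{MS}.

\paragraph*{Scope and open problems.}
Our test is not known to be time-efficient. Our lower bounds concern large $d$ and count an arbitrary single-qudit unitary as one gate, so they say nothing about $T$-counts on qubits. For fixed $t\geq n\geq4$ our proofs give only $\Omega(d)\leq N(n,t,d)\leq O(d^{(2t-n)/(t-1)})$, and we leave this gap open.

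\section{Preliminaries}

Let $[k]\triangleq\{1,\dots,k\}$ and $\omega\triangleq\e^{2\pi\mathrm{i}/d}$. For $t\geq2$ we write
\[
s\triangleq 2t-n,\qquad \alpha\triangleq\frac{s}{t-1}.
\]
A standard complex Gaussian $g$ is circularly symmetric with $\EE|g|^2=1$. Inequalities between Hermitian operators refer to the positive semidefinite order.

\subsection{Doped circuits and state designs}

The Pauli group is generated by the shift and clock operators on each qudit and by a root of unity of order $d$ or $2d$. It has at most $d^{2n+2}$ elements. The Clifford group is its normaliser. A Clifford unitary is determined up to a phase by the images of the $2n$ shift and clock operators, so there are at most $d^{4n(n+1)}$ of them up to phases. The ones we need are the Fourier transform, which prepares $|+\rangle\triangleq d^{-1/2}\sum_z|z\rangle$, the gate $|u,v\rangle\mapsto\omega^{uv}|u,v\rangle$, and the maps $|\bx\rangle\mapsto|M\bx\rangle$ with $M$ invertible over $\ZZ_d$.

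\begin{definition}[Skeleton]
After inserting swaps and identities, every $t$-doped state has the form
\[
|\psi_U\rangle=\mathcal{C}_tU_t\,\mathcal{C}_{t-1}\cdots\mathcal{C}_1U_1\,\mathcal{C}_0|0\rangle^{\otimes n},
\]
where each $U_i$ acts on the first qudit and each $\mathcal{C}_i$ is Clifford. We call $(\mathcal{C}_0,\dots,\mathcal{C}_t)$ the \emph{skeleton}.
\end{definition}

Let $\Pi_{\rm sym}$ project onto the symmetric subspace of $k$ copies of $(\CC^d)^{\otimes n}$. Its rank $S=\binom{d^n+k-1}{k}$ satisfies
\begin{equation}\label{eq:sym}
\frac{d^{nk}}{k!}\leq S\leq \e^{k^2/(2d^n)}\,\frac{d^{nk}}{k!}.
\end{equation}
The average of $k$ copies of a Haar-random state is $\sigma\triangleq\Pi_{\rm sym}/S$.

\begin{definition}[Approximate design]
An ensemble of states is an \emph{$\varepsilon$-approximate $k$-design} if $\frac12\big\|\EE(|\psi\rangle\langle\psi|)^{\otimes k}-\sigma\big\|_1\leq\varepsilon$.
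\end{definition}

If an ensemble of $t$-doped states is such a design with $\varepsilon<\frac13$, then $N(n,t,d)>k$.

\subsection{Permutation operators}

We identify $\pi\in S_k$ with the operator that permutes the factors of $(\CC^d)^{\otimes k}$, and write $\operatorname{cyc}(\pi)$ for its number of cycles.

\begin{fact}[\cite{Juc}]\label{fact:jucys}
The sums of transpositions $J_a\triangleq\sum_{b<a}(b\;a)$, $a\in[k]$, commute with each other, and
\[
Z\triangleq\sum_{\pi\in S_k}d^{\operatorname{cyc}(\pi)-k}\,\pi=\prod_{a=1}^k\Big(\mathbf{I}+\frac{J_a}{d}\Big).
\]
\end{fact}

Note that $J_a$ is Hermitian with $\|J_a\|\leq a-1$, and that $Z$ commutes with every permutation.

\subsection{Gaussian multilinear forms}

Let $A=(A(y_1,\dots,y_m))$ be a real tensor. We call its $m$ index positions \emph{sites}. For a partition $\mathscr{P}$ of the sites into non-empty blocks, let
\[
\|A\|_{\mathscr{P}}\triangleq\sup\Big\{\sum_yA(y)\prod_{B\in\mathscr{P}}f_B(y_B):\ \|f_B\|_2\leq1\text{ for all }B\in\mathscr{P}\Big\}.
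\]
With one block this is the Euclidean norm $\|A\|_2$. A \emph{cut} is a non-empty proper subset $I$ of the sites. We write $\|A\|_I$ for the norm of the partition $\{I,I^c\}$, which is the operator norm of $A$ viewed as a matrix across the cut. If $I$ is a union of blocks of $\mathscr{P}$, then $\|A\|_{\mathscr{P}}\leq\|A\|_I$.

\begin{fact}[{\cite[Theorem~1]{Lat}}]\label{fact:latala}
There is a constant $L_m$, depending only on $m$, such that for independent standard real Gaussians $g_v(y_v)$ and all $p\geq2$,
\[
\Big(\EE\Big|\sum_yA(y)\prod_{v=1}^mg_v(y_v)\Big|^p\Big)^{1/p}\leq L_m\sum_{\mathscr{P}}p^{|\mathscr{P}|/2}\|A\|_{\mathscr{P}}.
\]
\end{fact}

\begin{fact}[\cite{LEC}]\label{fact:st}
The vertices of a connected graph without a cut vertex can be ordered so that every vertex other than the first and the last has both an earlier and a later neighbour.
\end{fact}

\section{A Test from Dimension Counting}\label{sec:upper}

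All our upper bounds come from Algorithm~\ref{alg:span}.

\begin{algorithm}[h]
\caption{Span test}\label{alg:span}
\DontPrintSemicolon
\KwIn{$k$ copies of $|\psi\rangle\in(\CC^d)^{\otimes n}$.}
Measure the projector onto $\mathscr{W}\triangleq\operatorname{span}\{|\phi\rangle^{\otimes k}:|\phi\rangle\text{ is $t$-doped}\}$\;
Accept if and only if the state is found in $\mathscr{W}$\;
\end{algorithm}

\begin{theorem}\label{thr:upper}
Let $t\geq2$ and $k\leq d^2$. Algorithm~\ref{alg:span} accepts every $t$-doped state with certainty. It accepts a Haar-random state with probability at most
\[
\Big(d^{12n(n+1)}\big(4\e\, d^{\alpha}/k\big)^k\Big)^{t-1}.
\]
\end{theorem}
\begin{proof}
The first claim is immediate. The probability in the second is $\dim\mathscr{W}/S$. For a fixed skeleton, $|\psi_U\rangle^{\otimes k}$ is a vector-valued polynomial that is homogeneous of degree $k$ in the $d^2$ entries of each $U_i$. Its values lie in the span of its coefficients, of which there are $\binom{d^2+k-1}{k}^t\leq((2d^2)^k/k!)^t$. Summing over skeletons and using~\eqref{eq:sym},
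\[
\frac{\dim\mathscr{W}}{S}\leq d^{4n(n+1)(t+1)}\,\frac{2^{kt}d^{sk}}{(k!)^{t-1}}.
\]
Now use $t+1\leq3(t-1)$, $2^t\leq4^{t-1}$ and $k!\geq(k/\e)^k$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $t\geq2$. Then $N(n,t,d)\leq\lceil\max\{4\e^2d^\alpha,\,13n(n+1)\ln d\}\rceil$ whenever the right-hand side is at most $d^2$. If $n=2t$ is fixed and $d$ is large, then $N(n,t,d)\leq\lceil26n(n+1)\ln d/\ln\ln d\rceil$.
\end{corollary}
\begin{proof}
Let $k$ be the claimed bound. Then $4\e d^\alpha/k$ is at most $\e^{-1}$ in the first case and at most $(\ln d)^{-1/2}$ in the second. In both cases $(4\e d^\alpha/k)^k\leq d^{-13n(n+1)}$, so the Haar acceptance probability is at most $d^{-n(n+1)}\leq\frac13$.
\end{proof}

\section{From Haar-Random to Gaussian Gates}\label{sec:gauss}

Fix a skeleton, or a distribution over skeletons, and let $U_1,\dots,U_t$ be independent and Haar-random. Let $|\psi_G\rangle$ be the unnormalised vector obtained by replacing $U_i$ with the matrix $G_i$ whose $(b,a)$ entry is $g_i(b,a)/\sqrt d$. Here all $g_i(b,a)$ are independent standard complex Gaussians. Define
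\[
\rho_U\triangleq\EE(|\psi_U\rangle\langle\psi_U|)^{\otimes k},\qquad\rho_G\triangleq\EE(|\psi_G\rangle\langle\psi_G|)^{\otimes k}.
\]
On the $k$ copies of the first qudit, one gate acts on average as $\mathcal{T}(Y)\triangleq\EE\,U^{\otimes k}YU^{\dagger\otimes k}$ or as $\mathcal{G}(Y)\triangleq\EE\,G^{\otimes k}YG^{\dagger\otimes k}$. Let $Z=\sum_zzP_z$ be the spectral decomposition of the operator from Fact~\ref{fact:jucys}, and define the completely positive maps $\mathcal{T}_z(Y)\triangleq P_z\mathcal{T}(Y)P_z$.

\begin{lemma}\label{lem:compare}
Let $k\leq d$. Then $\mathcal{T}=\sum_z\mathcal{T}_z$ and $\mathcal{G}=\sum_zz\,\mathcal{T}_z$. In particular, $\rho_U\geq\e^{-tk^2/(2d)}\rho_G$.
\end{lemma}
\begin{proof}
By Schur--Weyl duality, $\mathcal{T}(Y)$ lies in the span of the permutations. It therefore commutes with each $P_z$, which gives the first identity. By Wick's formula, $\mathcal{G}(Y)=d^{-k}\sum_\pi\Tr[\pi^{-1}Y]\,\pi$ lies in the same span. For every $\nu\in S_k$,
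\[
\Tr[\nu^{-1}\mathcal{G}(Y)]=\sum_\pi d^{\operatorname{cyc}(\nu^{-1}\pi)-k}\Tr[\pi^{-1}Y]=\Tr[\nu^{-1}ZY]=\Tr[\nu^{-1}Z\,\mathcal{T}(Y)].
\]
Hence $\mathcal{G}(Y)=Z\,\mathcal{T}(Y)$, which is the second identity. Finally, $\|Z\|\leq\e^{k^2/(2d)}$ by Fact~\ref{fact:jucys}, so $\e^{k^2/(2d)}\mathcal{T}-\mathcal{G}$ is completely positive. Apply this at each gate.
\end{proof}

The last inequality is only useful for $k=O(\sqrt d)$. To go further we discard the small eigenvalues of $Z$. They carry little weight whatever state enters the gate.

\begin{lemma}\label{lem:tail}
Let $\eta\triangleq\sqrt{k/d}\leq\frac12$ and let $\xi$ be any density matrix on $\CC^d$. Measuring $Z$ on $\xi^{\otimes k}$ gives a value below $\e^{-\eta}$ with probability at most $7\eta$.
\end{lemma}
\begin{proof}
Measure all the $J_a$ jointly, and let $F\triangleq\sum_aJ_a/d$ and $H\triangleq\sum_aJ_a^2/d^2$. Since $\ln(1+u)\geq u-u^2$ for $|u|\leq\frac12$, we have $\ln Z\geq F-H$.

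A transposition has expectation $\Tr\xi^2$, a $3$-cycle has expectation $\Tr\xi^3\leq\Tr\xi^2$, and disjoint transpositions are uncorrelated. Put $\theta\triangleq k/d=\eta^2$ and $\mu\triangleq\EE F=\binom k2\Tr\xi^2/d\geq0$. Expanding the squares,
\begin{align*}
\operatorname{Var}F&\leq d^{-2}\Big(\tbinom k2+2k\tbinom k2\Tr\xi^3\Big)\leq\tfrac12\theta^2+2\theta\mu,\\
\EE H&=d^{-2}\Big(\tbinom k2+2\tbinom k3\Tr\xi^3\Big)\leq\tfrac12\theta^2+\theta\mu.
\end{align*}
If $F-H<-\eta$, then $\mu-F$ or $H$ exceeds $(\mu+\eta)/2$. By the inequalities of Chebyshev and Markov, this has probability at most
\[
\frac{2\theta^2+8\theta\mu}{(\mu+\eta)^2}+\frac{\theta^2+2\theta\mu}{\mu+\eta}\leq\frac{2\theta^2}{\eta^2}+\frac{2\theta}{\eta}+\frac{\theta^2}{\eta}+2\theta\leq7\eta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\eta\triangleq\sqrt{k/d}\leq\frac12$ and suppose that $S\Tr\rho_G^2\leq\e^\gamma$. Then
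\[
\|\rho_U-\sigma\|_1\leq7t\eta+\sqrt{\e^{\gamma+2t\eta}-1+14t\eta}.
\]
\end{lemma}
\begin{proof}
Let $\rho'$ be defined like $\rho_U$, but with $\sum_{z\geq\e^{-\eta}}\mathcal{T}_z$ in place of $\mathcal{T}$ at every gate. By Lemma~\ref{lem:compare}, $0\leq\rho'\leq\rho_U$ and $\rho'\leq\e^{t\eta}\rho_G$. The first inequality also holds at every intermediate stage of the circuit.

The trace lost at a gate is the weight that the truncated operator places on $\sum_{z<\e^{-\eta}}P_z$. It is at most the corresponding weight of the untruncated state. That state is a mixture of $k$-th tensor powers, so Lemma~\ref{lem:tail} bounds the loss by $7\eta$. Hence $\|\rho_U-\rho'\|_1=1-\Tr\rho'\leq7t\eta$.

Since $\rho'$ is supported on the symmetric subspace, Cauchy--Schwarz gives
\[
\|\rho'-\sigma\|_1^2\leq S\Tr[(\rho'-\sigma)^2]=S\Tr[\rho'^2]-2\Tr\rho'+1\leq\e^{\gamma+2t\eta}-1+14t\eta.\qedhere
\]
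\end{proof}

\section{Lower Bounds from One Layer of Gates}\label{sec:layer}

In this section the $t$ gates act in parallel, and the output has the form
\begin{equation}\label{eq:layer}
|\psi_G\rangle=d^{-n/2}\sum_{\bx\in\ZZ_d^n}\omega^{Q(\bx)}\prod_{i=1}^tg_i(R_i\bx)\,|\bx\rangle.
\end{equation}
Here $R_i:\ZZ_d^n\to\ZZ_d^2$ is linear, and $Q$ is drawn uniformly from an additive group $\mathscr{Q}$ of functions $\ZZ_d^n\to\ZZ_d$. The design property then reduces to recovering $k$ random points from their projections.

\begin{definition}
A tuple $(\bx^1,\dots,\bx^k)$ of points of $\ZZ_d^n$ is \emph{rigid} if both of the following hold.
\begin{enumerate}
\item For each $i$, the values $R_i\bx^1,\dots,R_i\bx^k$ are distinct.
\item Suppose that $\{R_i\by^a\}_{a}=\{R_i\bx^a\}_{a}$ as multisets for all $i$, and that $\sum_aQ(\by^a)=\sum_aQ(\bx^a)$ for all $Q\in\mathscr{Q}$. Then $(\by^1,\dots,\by^k)$ is a permutation of $(\bx^1,\dots,\bx^k)$.
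\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reconstruct}
If~\eqref{eq:layer} holds and a uniformly random tuple is rigid with probability at least $1-\delta$, then $\frac12\|\rho_U-\sigma\|_1\leq\delta+tk^2/(2d)$.
\end{lemma}
\begin{proof}
We may assume $k\leq d$. Let $(\bx^a)_a$ be rigid and $(\by^a)_a$ arbitrary. By the first condition, $\EE\prod_ag_i(R_i\by^a)\overline{g_i(R_i\bx^a)}$ is $1$ if the two multisets agree and $0$ otherwise. The average of the phases is $1$ if the sums agree for all $Q\in\mathscr{Q}$ and $0$ otherwise. By the second condition, $\rho_G$ therefore acts on $|\bx^1,\dots,\bx^k\rangle$ as $k!\,d^{-nk}\,\Pi_{\rm sym}$.

Let $\Gamma$ project onto the span of the rigid tuples. It commutes with $\Pi_{\rm sym}$, so $\rho_G\Gamma=\tau\triangleq k!\,d^{-nk}\,\Pi_{\rm sym}\Gamma$ is Hermitian. Thus $\rho_G$ commutes with $\Gamma$ and $\rho_G\geq\tau$. Moreover, $\Tr\tau\geq1-\delta$. By Lemma~\ref{lem:compare} and~\eqref{eq:sym}, both $\rho_U$ and $\sigma$ dominate $\e^{-tk^2/(2d)}\tau$. Their trace distance is hence at most $1-\e^{-tk^2/(2d)}(1-\delta)$.
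\end{proof}

\subsection{Exactly $n/2$ gates}

\begin{theorem}\label{thr:critical}
Let $n=2t\geq4$ and $d\geq2$. There is an ensemble of $t$-doped states that, for every $k$, is a $\big(tk^2/d+2t\,k!/\sqrt d\big)$-approximate $k$-design.
\end{theorem}
\begin{proof}
Prepare $t$ Bell pairs $d^{-1/2}\sum_{z_i}|z_i,z_i\rangle$ and apply $U_i$ to the first half of the $i$-th pair. On the second halves apply the Clifford phase $\omega^Q$, where $Q=z_1\sum_{i=2}^tc_iz_i$ and the $c_i\in\ZZ_d$ are independent and uniform. This gives~\eqref{eq:layer} with $\bx=(b_i,z_i)_{i\in[t]}$ and $R_i\bx=(b_i,z_i)$.

The first condition of rigidity fails with probability at most $tk^2/(2d^2)$. Suppose that $(\by^a)_a$ violates the second. Reorder it so that $R_1\by^a=R_1\bx^a$ for all $a$, and write $R_i\by^a=R_i\bx^{\pi_i(a)}$. Then $\pi_i\neq\mathrm{id}$ for some $i\geq2$, and
\[
\sum_{a=1}^kz_1^a\big(z_i^{\pi_i(a)}-z_i^a\big)=0.
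\]
Fix $i$, $\pi_i$, and an index $a$ with $\pi_i(a)\neq a$. The coefficient $v$ of $z_1^a$ is uniform in $\ZZ_d$. Conditioned on all variables except $z_1^a$, the equation holds with probability at most $\gcd(v,d)/d$. Also $\EE\gcd(v,d)\leq\sum_{h|d}h\cdot\frac1h\leq2\sqrt d$. A union bound over $i$ and $\pi_i$ gives probability at most $2t\,k!/\sqrt d$, and Lemma~\ref{lem:reconstruct} completes the proof.
\end{proof}

\subsection{Reed--Solomon states}

\begin{theorem}\label{thr:rs}
Let $n/2<t<n$ and let $d\geq t$ be prime. There is an ensemble of $t$-doped states that, for every $k$, is a $\big(tk^2/d+k^t/d^{s}\big)$-approximate $k$-design.
\end{theorem}
\begin{proof}
For $\bz\in\ZZ_d^{n-t}$, let $\ell_i(\bz)$ be the value at $i\in[t]$ of the polynomial of degree less than $n-t$ with coefficients $\bz$. Prepare the uniform superposition of the states $|\bz,\ell_1(\bz),\dots,\ell_t(\bz)\rangle$ and apply $U_1,\dots,U_t$ to the last $t$ qudits. This gives~\eqref{eq:layer} with $\mathscr{Q}=\{0\}$, $\bx=(\bz,\bb)$ and $R_i\bx=(b_i,\ell_i(\bz))$.

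Take a uniformly random tuple. Except with probability $tk^2/(2d)$, the values $\ell_i(\bz^1),\dots,\ell_i(\bz^k)$ are distinct for each $i$. Next, fix $(a_1,\dots,a_t)\in[k]^t$ in which no index occurs more than $n-t$ times. Any $n-t$ evaluations of a random polynomial are independent and uniform, so $(\ell_i(\bz^{a_i}))_{i\in[t]}$ is uniform in $\ZZ_d^t$. It equals $(\ell_i(\bz'))_{i\in[t]}$ for some $\bz'$ with probability $d^{n-t}/d^t=d^{-s}$. Except with probability $k^t/d^s$, this happens for no such sequence.

Exclude both exceptional events. Let $\by=(\bz',\bb')$ satisfy $R_i\by=R_i\bx^{a_i}$ for all $i$ and some $a_1,\dots,a_t$. Then some index $a$ occurs more than $n-t$ times, which forces $\bz'=\bz^a$. By distinctness all $a_i$ equal $a$, so $\by=\bx^a$. Any tuple with the same projections thus consists of points $\bx^a$, and $R_1$ shows that each occurs once. The tuple is rigid, and Lemma~\ref{lem:reconstruct} applies.
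\end{proof}

\section{The Lower Bound for All $n/2<t<n$}\label{sec:main}

Theorem~\ref{thr:rs} stops at $k\approx\sqrt d$ and has exponent $s/t$ rather than $s/(t-1)$. We now remove both losses, for every $d$. Throughout this section $n\geq4$ and $n/2<t<n$. Hence $t\geq3$ and $1\leq s\leq t-1$, so
\begin{equation}\label{eq:alpha}
0<2\alpha\leq\min\{s,2\}.
\end{equation}

\subsection{Moments of non-negative multilinear forms}

\begin{lemma}\label{lem:chaos}
For every $m\geq2$ there is $c_m>0$ with the following property. Let $A$ be a tensor on $m$ sites with non-negative entries and $\|A\|_2=1$. Suppose that $K>0$ satisfies
\[
\|A\|_{\mathscr{P}}^2\leq K^{-(|\mathscr{P}|-1)}\ \text{ for all partitions }\mathscr{P},\qquad\|A\|_I\leq K^{-1}\ \text{ for all cuts }I.
\]
Let $X\triangleq\sum_yA(y)\prod_vg_v(y_v)$ with independent standard complex Gaussians. Then, for all integers $1\leq k\leq c_mK$,
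\[
\EE|X|^{2k}\leq k!\,\exp\big(2^{m+2}k^2/K^2\big).
\]
\end{lemma}
\begin{proof}
By Wick's formula,
\[
\mu_k\triangleq\EE|X|^{2k}=\sum_{\pi\in S_k^m}W(\pi),\qquad W(\pi)\triangleq\sum_{y^1,\dots,y^k}\prod_{a=1}^kA(y^a)\,A\big(y_1^{\pi_1(a)},\dots,y_m^{\pi_m(a)}\big)\geq0.
\]
The $m$ permutations define an $m$-regular bipartite multigraph with $k$ vertices on each side. The weight $W(\pi)$ is the contraction of the network with a copy of $A$ at each vertex, so it is multiplicative over connected components. Let $w_j$ be $(j!)^{-2}$ times the total weight of the connected $\pi\in S_j^m$. Then $w_1=1$, and the exponential formula gives the identity of formal power series
\begin{equation}\label{eq:exp}
\sum_{k\geq0}\frac{\mu_k}{(k!)^2}x^k=\exp\Big(x+\sum_{j\geq2}w_jx^j\Big).
\end{equation}
Let $H_h\geq0$ be the coefficient of $x^h$ in $\exp(\sum_{j=2}^kw_jx^j)$. Comparing coefficients,
\begin{equation}\label{eq:cumulants}
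\frac{\mu_k}{k!}=\sum_{h=0}^k\frac{k!}{(k-h)!}H_h\leq\exp\Big(\sum_{j=2}^kw_jk^j\Big).
\end{equation}
We bound $w_j$ in two ways.

\emph{Small components.} Let $\pi\in S_j^m$ be connected, with $j\geq2$. Its graph has no cut vertex. Indeed, suppose that $v$ is one, and take a component of the graph without $v$. The number of edges from $v$ to this component lies strictly between $0$ and $m$. But it also equals $m$ times the difference between the sizes of the component's two sides, which is impossible.

Contract the network one vertex at a time, in the order given by Fact~\ref{fact:st}. The first vertex supplies a unit vector and the last takes an inner product with a unit vector. Every other vertex applies $A$ across a cut, tensored with an identity, and this operator has norm at most $K^{-1}$. Hence $W(\pi)\leq K^{-(2j-2)}$, and
\begin{equation}\label{eq:small}
w_j\leq(j!)^mK^{-(2j-2)}.
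\end{equation}

\emph{Large components.} Replacing the complex Gaussians by real ones only adds pairings to Wick's formula. Since $A\geq0$, this cannot decrease the even moments. Fact~\ref{fact:latala} and the hypothesis on partitions therefore give $\mu_l\leq(Cl)^l$ for all integers $1\leq l\leq K$, where $C\geq1$ depends only on $m$.

For $2\leq j\leq K$, let $h\triangleq\lfloor K/j\rfloor$ and $l\triangleq hj\in[K/2,K]$. All terms in~\eqref{eq:exp} are non-negative, so we may keep only the one with $h$ components of size $j$:
\[
\frac{w_j^h}{h!}\leq\frac{\mu_l}{(l!)^2}\leq\Big(\frac{C\e^2}{l}\Big)^l\leq\Big(\frac BK\Big)^{hj},\qquad B\triangleq2C\e^2.
\]
Taking $h$-th roots and using $(h!)^{1/h}\leq K$,
\begin{equation}\label{eq:large}
w_j\leq K(B/K)^j.
\end{equation}

\emph{Summation.} Let $J\triangleq\lceil3\log_2K\rceil$. Choose $c_m\leq1/(2B)$ so small that $K\geq1/c_m$ implies $K\geq2J^m$. For $2\leq j\leq J$ we have $j!\leq2J^{j-2}$, so~\eqref{eq:small} gives
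\[
w_jk^j\leq2^m(k/K)^2(J^m/K)^{j-2}.
\]
These terms sum to at most $2^{m+1}k^2/K^2$. For $J<j\leq k$, \eqref{eq:large} gives $w_jk^j\leq K2^{-j}$, and these terms sum to at most $K^{-2}$. Substituting in~\eqref{eq:cumulants} proves the lemma.
\end{proof}

\subsection{Linear circuits and their overlap tensors}

Let $r\triangleq\lfloor n/2\rfloor$ and let $\bM=(M_1,\dots,M_t)$ be a tuple of $n\times n$ integer matrices. If they are invertible modulo $d$, they define a \emph{linear circuit}. It starts from $|+\rangle^{\otimes r}|0\rangle^{\otimes(n-r)}$ and, for $i=1,\dots,t$, applies $|\bx\rangle\mapsto|M_i\bx\rangle$ followed by the $i$-th gate on the first qudit.

A computational path is a vector $\bw=(\bz,\bb)\in\ZZ_d^{r+t}$. It starts at $\bx_0=(\bz,\mathbf{0})$. The input $a_i$ of the $i$-th gate is the first coordinate of $M_i\bx_{i-1}$, and $\bx_i$ is obtained from $M_i\bx_{i-1}$ by overwriting that coordinate with $b_i$. Thus $a_i(\bw)$ and $\bx_t(\bw)$ are linear in $\bw$. Their coefficients are integer polynomials in the entries of $\bM$, and are defined for singular matrices too. We have
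\[
|\psi_G\rangle=d^{-(r+t)/2}\sum_{\bw}\prod_{i=1}^tg_i(b_i,a_i(\bw))\,|\bx_t(\bw)\rangle.
\]
The overlap of two independent outputs is a sum over the submodule
\[
\mathscr{E}\triangleq\{(\bw,\bw')\in\ZZ_d^{2(r+t)}:\bx_t(\bw)=\bx_t(\bw')\}.
\]
Give the $i$-th gate two sites, $i$ and $i'$. We say that site $i$ \emph{reads} $(b_i,a_i(\bw))$ and that site $i'$ reads $(b_i',a_i(\bw'))$. For a cut $I$ of the $2t$ sites, let $\mathscr{E}_I\subseteq\mathscr{E}$ be the submodule on which all sites of $I$ read zero.

\begin{definition}
The tuple $\bM$ is \emph{regular modulo $d$} if, over $\ZZ_d$, every $M_i$ is invertible, $\bw\mapsto\bx_t(\bw)$ is surjective, and $\bw\mapsto(b_i,a_i(\bw))_{i\in[t]}$ is injective. In this case the readings embed $\mathscr{E}$ in $(\ZZ_d^2)^{2t}$. The \emph{overlap tensor} $A$ is $|\mathscr{E}|^{-1/2}$ times the indicator function of the image.
\end{definition}

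\begin{lemma}\label{lem:overlap}
Let $\bM$ be regular modulo $d$, and let $X$ be the form of Lemma~\ref{lem:chaos} for its overlap tensor. Then $|\mathscr{E}|=d^{2(r+t)-n}$, and for every cut $I$,
\[
\Tr\rho_G^2=d^{-nk}\,\EE|X|^{2k},\qquad\|A\|_I^2=\frac{|\mathscr{E}_I||\mathscr{E}_{I^c}|}{|\mathscr{E}|}.
\]
\end{lemma}
\begin{proof}
The size of $\mathscr{E}$ follows from surjectivity. For an independent copy $G'$ of the gates, $\Tr\rho_G^2=\EE|\langle\psi_{G'}|\psi_G\rangle|^{2k}$. The conjugate of a standard complex Gaussian is again one, so this overlap is distributed as $d^{-(r+t)}|\mathscr{E}|^{1/2}X=d^{-n/2}X$.

By injectivity, $\mathscr{E}_I\cap\mathscr{E}_{I^c}=\{0\}$. Across the cut, the non-zero part of $A$ is block diagonal, with one block for each coset of $\mathscr{E}_I+\mathscr{E}_{I^c}$. Each block has size $|\mathscr{E}_{I^c}|\times|\mathscr{E}_I|$ and all entries equal to $|\mathscr{E}|^{-1/2}$, which gives the norm.
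\end{proof}

\subsection{Three gadgets}

We build test circuits from the following pieces, placed on disjoint sets of qudits.
\begin{itemize}
\item A \emph{single} gadget is a Bell pair $d^{-1/2}\sum_z|z,z\rangle$ with a gate $i$ on one half. A path ends at $(b_i,z)$. The module $\mathscr{E}$ has free variables $z,b_i$, and both are read by $i$ and by $i'$.
\item A \emph{double} gadget is a Bell pair with gates $i$ and $j$ on its two halves. A path ends at $(b_i,b_j)$. The free variables are $z,b_j,z',b_i$. They are read by the pairs of sites $\{i,j\}$, $\{j,j'\}$, $\{j',i'\}$, $\{i',i\}$, respectively.
\item A \emph{GHZ} gadget is $d^{-1/2}\sum_z|z,z,z\rangle$ with gates $i$ and $j$ on two of its qudits. A path ends at $(b_i,b_j,z)$. The free variable $z$ is read by all four sites, $b_i$ by $\{i,i'\}$, and $b_j$ by $\{j,j'\}$.
\end{itemize}
Let $\chi\in\{0,1\}$ be the common parity of $n$ and $s$. A \emph{gadget circuit} has $\lfloor s/2\rfloor$ double gadgets, $\chi$ GHZ gadgets and $n-t-\chi$ single gadgets. In total it has $n$ qudits, $t$ gates and $r$ variables $z$. The labels $1,\dots,t$ may be assigned to the gates in any way. Every such assignment is a linear circuit, since the states are prepared by additions and the gates are routed by permutations. It is regular modulo every $d$.

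View a cut as a colouring of the sites with two colours. Its \emph{value} in a gadget circuit is the number of free variables that are read by sites of both colours. Call gate $i$ \emph{split} if $i$ and $i'$ have different colours. A monochromatic gadget contributes nothing to the value. Otherwise:
\begin{itemize}
\item a single gadget contributes $2$;
\item a double gadget contributes at least $2$, and it contributes $4$ if both gates are split and the sites $i,j$ have different colours;
\item a GHZ gadget contributes $1$ plus its number of split gates.
\end{itemize}

\begin{lemma}\label{lem:cut}
Every cut has value at least $2\alpha$ in some gadget circuit.
\end{lemma}
\begin{proof}
If a gate is split, the gadget that contains it contributes at least $2$. If none is, there are two gates of different colours. Put them in a double gadget if $s\geq2$, and in the GHZ gadget if $s=1$. In every case the value is at least $\min\{s,2\}$, and~\eqref{eq:alpha} applies.
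\end{proof}

The next lemma is where the exponent $\alpha$ reappears.

\begin{lemma}\label{lem:partition}
Let $\mathscr{P}$ be a partition of the $2t$ sites into $q\geq2$ blocks. Some cut that is a union of blocks has value at least $\alpha(q-1)$ in some gadget circuit.
\end{lemma}
\begin{proof}
Form the multigraph on the blocks in which gate $i$ is an edge, possibly a loop, between the blocks of $i$ and $i'$. Choose a spanning tree in each component and colour its blocks properly with two colours. All tree edges are then split gates. This remains true if the two colours are exchanged within a component.

We choose one \emph{leader} among the gates of each component and assign weights. In a component with one block, the leader is any of its loops and has weight $1$. In a larger component, the leader is one tree edge and has weight $2$, while the other tree edges have weight $1$. All remaining gates have weight $0$. The weights in a component add up to its number of blocks, so the total weight is $q$. Let $u\leq\min\{q,t\}$ be the number of gates of weight $1$.

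Now assign the gates to gadgets. Fill as many double gadgets as possible with pairs of gates of weight $1$. Put the remaining gates of weight $1$ in the GHZ gadget, as far as it exists and has room, and then in single gadgets. Fill all other places arbitrarily. Call a gadget \emph{lossy} if it is the GHZ gadget, or a single gadget whose gate has weight $1$. If $u\leq s$, at most one gate of weight $1$ is left after the pairing. It has a place because $t<n$, and at most one gadget is lossy. If $u>s$, exactly $u-s$ gadgets are lossy, for either parity of $s$.

Whenever two leaders $i,j$ share a gadget, exchange the colours in one of their components if necessary, so that the sites $i$ and $j$ have different colours. These choices do not interfere, because each component has only one leader.

A gadget of total weight at least $2$ is now not monochromatic, since it contains a split gate or two leaders. If its weight is $3$, it contains a split gate. If its weight is $4$, it contains two split leaders $i,j$ whose sites $i$ and $j$ differ in colour. Every double gadget has even weight. By the list above, each gadget therefore contributes at least its weight, except that a lossy gadget may contribute one less. The value is thus at least
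\[
q-\max\{1,u-s\}=\min\{q-1,\ (q-u)+s\}.
\]
Both terms are at least $\alpha(q-1)$, because $\alpha\leq1$ and $s=\alpha(t-1)\geq\alpha(u-1)$. In particular the value is positive, so the colouring is a cut.
\end{proof}

\subsection{One circuit for all cuts}

The gadget circuits depend on the cut, and their outputs are product states across the gadgets. We use them only to show that certain polynomials in $\bM$ are not identically zero.

\begin{lemma}\label{lem:generic}
There is $\Delta\geq1$, depending only on $n$ and $t$, with the following property. For every $d\geq2$, some $\bM$ is regular modulo $d$ and has an overlap tensor that satisfies the hypotheses of Lemma~\ref{lem:chaos} with $m=2t$ and $K=d^\alpha/\Delta^2$.
\end{lemma}
\begin{proof}
For each cut $I$, the module $\mathscr{E}_I$ is the kernel modulo $d$ of a matrix $L_I(\bM)$ with $2(r+t)$ columns, whose entries are integer polynomials in $\bM$. Let $\nu_I$ be the least nullity of $L_I(\bM)$ over $\mathbb{Q}$ as $\bM$ ranges over all integer tuples, and put
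\[
e(I)\triangleq2(r+t)-n-\nu_I-\nu_{I^c}.
\]
A gadget circuit has $2(r+t)-n$ free variables, each read by some site. Its nullity at $I$ is the number of variables not read in $I$. Hence $e(I)$ is at least the value of $I$ in every gadget circuit.

Let $f(\bM)$ be the product of the following polynomials: the determinants $\det M_i$; a maximal minor of each of the two maps in the definition of regularity; and, for each cut $I$, a minor of $L_I$ of size $2(r+t)-\nu_I$. Each factor can be chosen not identically zero, by the regularity of gadget circuits and the definition of $\nu_I$. So $f\neq0$.

Fix an integer tuple $\bM^\ast$ with $f(\bM^\ast)\neq0$. For each prime $p$ that does not divide $f(\bM^\ast)$, let $\bM^{(p)}\triangleq\bM^\ast$. For each of the finitely many other primes, choose an integer tuple $\bM^{(p)}$ that is congruent modulo $p$ to a gadget circuit and has $f(\bM^{(p)})\neq0$. This is possible because a non-zero polynomial cannot vanish on a product of infinite arithmetic progressions. Let $\Delta$ be the product of $|f(\bM^{(p)})|$ over these exceptional primes.

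Every $\bM^{(p)}$ is regular modulo $p$. It is then regular modulo all powers of $p$, since the minors that certify this are units. Given $d=\prod_pp^{v_p}$, choose $\bM\equiv\bM^{(p)}\pmod{p^{v_p}}$ for all $p\mid d$. By the Chinese remainder theorem, $\bM$ is regular modulo $d$.

To count the kernel of $L_I$ modulo $p^{v_p}$, fix the $\nu_I$ coordinates outside the chosen minor. The other coordinates satisfy a square system whose determinant divides $f(\bM^{(p)})$. By the Smith normal form, its number of solutions is at most the largest power of $p$ dividing $f(\bM^{(p)})$. Multiplying over $p$ gives $|\mathscr{E}_I|\leq\Delta d^{\nu_I}$. Lemma~\ref{lem:overlap} now yields
\[
\|A\|_I^2\leq\Delta^2d^{-e(I)}\qquad\text{for every cut }I.
\]
By Lemma~\ref{lem:cut}, $\|A\|_I^2\leq\Delta^2d^{-2\alpha}\leq K^{-2}$. By Lemma~\ref{lem:partition}, every partition with $q\geq2$ blocks has $\|A\|_{\mathscr{P}}^2\leq\Delta^2d^{-\alpha(q-1)}\leq K^{-(q-1)}$. The case $q=1$ is $\|A\|_2=1$.
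\end{proof}

\begin{theorem}\label{thr:main}
Let $n\geq4$ and $n/2<t<n$. There is a constant $C_n$ such that, for every $d\geq2$, some linear circuit with $t$ independent Haar-random single-qudit gates satisfies
\[
\tfrac12\|\rho_U-\sigma\|_1\leq C_n\big(k/d^{\alpha}\big)^{1/4}\qquad\text{for all }k\geq1.
\]
\end{theorem}
\begin{proof}
Use the circuit from Lemma~\ref{lem:generic} and put $\zeta\triangleq k/d^\alpha$. By enlarging $C_n$ we may assume that $\zeta$ is below any given constant depending on $n$. In particular, we may assume $k\leq c_{2t}K$ and $\zeta\leq\frac14$. Lemmas~\ref{lem:chaos} and~\ref{lem:overlap} and inequality~\eqref{eq:sym} give
\[
S\Tr\rho_G^2\leq\exp\Big(\frac{2^{2t+2}k^2}{K^2}+\frac{k^2}{2d^n}\Big)=\exp\big(O(\zeta^2)\big).
\]
Since $\alpha\leq1$, we have $\sqrt{k/d}\leq\sqrt\zeta$. Lemma~\ref{lem:transfer} then bounds the distance by $O(\zeta^{1/4})$.
\end{proof}

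\section{Sample Complexity, Designs and Pseudorandomness}

It remains to derive the results stated in the introduction.

\begin{proof}[Proof of Result~\ref{res:main}]
The upper bounds are in Corollary~\ref{cor:upper}. For $t=n/2$ and large $d$, let $k\triangleq\lfloor\ln d/(3\ln\ln d)\rfloor$. Then $k!\leq(\ln d)^k\leq d^{1/3}$, so the error in Theorem~\ref{thr:critical} tends to zero and $N>k$. For $n/2<t<n$, Theorem~\ref{thr:main} gives error at most $\frac14$ for $k\leq d^\alpha/(4C_n)^4$.
\end{proof}

For fixed $t\geq n\geq4$ we have $\alpha<2$, so Corollary~\ref{cor:upper} still gives $N=O(d^\alpha)$. Also $N(n,t,d)\geq N(n,n-1,d)=\Omega(d)$.

\begin{proof}[Proof of Result~\ref{res:uniform}]
Let $\kappa\triangleq d^{2-n/t}=d^{s/t}$. The hypotheses imply $n/2<t<2n/3$, $t\geq3$ and $d\geq n^7$. For $k=\lfloor\kappa/4\rfloor$, the error in Theorem~\ref{thr:rs} is at most $\frac1{16}+4^{-t}<\frac13$. This proves the lower bound.

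For the upper bound, $\kappa\leq2^{n/2}$ and $t-1\geq n/4$ give $d^\alpha=\kappa\cdot\kappa^{1/(t-1)}\leq4\kappa$. Moreover, $13n(n+1)\ln d\leq13n^3\leq13\kappa$. The bound in Corollary~\ref{cor:upper} is thus at most $\lceil16\e^2\kappa\rceil\leq120\kappa\leq d^2$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:design}]
The number $x\triangleq\frac{n-\beta}{2-\beta}$ lies strictly between $n/2$ and $n-1$. For $t\geq2$, the difference $\alpha-\beta$ has the same sign as $t-x$. Let $k\triangleq\lfloor d^\beta\rfloor$. For $t=\lceil x\rceil$, the error in Theorem~\ref{thr:main} tends to zero. For $t=\lfloor x\rfloor\geq2$, the Haar acceptance probability in Theorem~\ref{thr:upper} tends to zero. So every ensemble with at most $\lfloor x\rfloor$ gates has error $1-o(1)$.
\end{proof}

For the last result, recall that a keyed family of efficiently preparable states is \emph{pseudorandom} if no polynomial-time algorithm, given polynomially many copies, distinguishes a random member from a Haar-random state with non-negligible advantage~\cite{JLS}.

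\begin{fact}[\cite{MH}]\label{fact:pru}
If quantum-secure one-way functions exist, there is a keyed family of efficiently implementable $\lambda$-qubit unitaries that no polynomial-time algorithm with query access distinguishes from a Haar-random unitary with non-negligible advantage.
\end{fact}

\begin{proof}[Proof of Result~\ref{res:prs}]
Let $t=\lfloor n/2\rfloor+1$, so that $n/2<t<n$. For $d=2^\lambda$, the skeleton of Lemma~\ref{lem:generic} uses the fixed integer matrices $\bM^{(2)}$, and so it can be implemented in time $\operatorname{poly}(\lambda)$. With Haar-random gates and $k=\operatorname{poly}(\lambda)$ copies, Theorem~\ref{thr:main} bounds every distinguishing advantage by $O(k^{1/4}2^{-\alpha\lambda/4})$.

Now replace the $t$ gates, one at a time, by independently keyed unitaries from Fact~\ref{fact:pru}. In each step, the other Haar-random gates are used $k$ times, so they can be simulated by efficient unitary $k$-designs with negligible error~\cite{BHH}. Each step therefore changes the acceptance probability of a polynomial-time distinguisher only negligibly. The final ensemble is efficiently preparable and $t$-doped.
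\end{proof}

\begin{thebibliography}{AAGW26}\small

\bibitem[AAGW26]{AAGW} O.~Alrabiah, S.~Arunachalam, S.~Grewal, and J.~Wright. No low-degree tests for quantum states. arXiv:2608.00265, 2026.

\bibitem[ADIS25]{ADIS} J.~Allcock, J.~F.~Doriguello, G.~Ivanyos, and M.~Santha. Reconquering Bell sampling on qudits: stabilizer learning and testing, quantum pseudorandomness bounds, and more. arXiv:2510.06848, 2025.

\bibitem[BHH16]{BHH} F.~G.~S.~L.~Brand\~ao, A.~W.~Harrow, and M.~Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Commun. Math. Phys.}, 346:397--434, 2016.

\bibitem[Gen26]{Gen} Generating global randomness and hiding nonlocal magic with quantum dynamics on local subsystems. arXiv:2612.37813, 2026.

\bibitem[GIKL24]{GIKL} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Improved stabilizer estimation via Bell difference sampling. In \emph{STOC}, 2024.

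\bibitem[Har24]{Har} A.~W.~Harrow. Approximate orthogonality of permutation operators, with application to quantum information. \emph{Lett. Math. Phys.}, 114, 2024.

\bibitem[HJ19]{HJ} N.~Hunter-Jones. Unitary designs from statistical mechanics in random quantum circuits. arXiv:1905.12053, 2019.

\bibitem[HMH+20]{HMH} J.~Haferkamp, F.~Montealegre-Mora, M.~Heinrich, J.~Eisert, D.~Gross, and I.~Roth. Efficient unitary designs with a system-size independent number of non-Clifford gates. arXiv:2002.09524, 2020.

\bibitem[JLS18]{JLS} Z.~Ji, Y.-K.~Liu, and F.~Song. Pseudorandom quantum states. In \emph{CRYPTO}, 2018.

\bibitem[Juc74]{Juc} A.-A.~A.~Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Rep. Math. Phys.}, 5:107--112, 1974.

\bibitem[Lat06]{Lat} R.~Lata\l{}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.}, 34:2315--2331, 2006.

\bibitem[LEC67]{LEC} A.~Lempel, S.~Even, and I.~Cederbaum. An algorithm for planarity testing of graphs. In \emph{Theory of Graphs (Rome, 1966)}, pages 215--232, 1967.

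\bibitem[LOH+25]{LOH} L.~Leone, S.~F.~E.~Oliviero, A.~Hamma, J.~Eisert, and L.~Bittel. Non-Clifford cost of random unitaries. arXiv:2505.10110, 2025.

\bibitem[MH25]{MH} F.~Ma and H.-Y.~Huang. How to construct random unitaries. In \emph{STOC}, 2025.

\bibitem[MS12]{MS} J.~A.~Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 262:2272--2288, 2012.

\bibitem[MT25]{MT} B.~Magni and X.~Turkeshi. Quantum complexity and chaos in many-qudit doped Clifford circuits. arXiv:2506.02127, 2025.

\bibitem[RKB25]{RKB} J.~Riddell, K.~Klobas, and B.~Bertini. Quantum state designs from minimally random quantum circuits. arXiv:2503.05698, 2025.

\bibitem[Spe26]{Spe} Spectral decomposition of the Clifford-Weingarten calculus with applications to quantum information and many-body physics. arXiv:2612.25366, 2026.

\bibitem[ST16]{ST} M.~Schulte and C.~Th\"ale. Cumulants on Wiener chaos: moderate deviations and the fourth moment theorem. \emph{J. Funct. Anal.}, 270:2223--2248, 2016.

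\bibitem[ZVGB25]{ZVGB} Y.~Zhang, S.~Vijay, Y.~Gu, and Y.~Bao. Designs from magic-augmented Clifford circuits. arXiv:2507.02828, 2025.

\end{thebibliography}

\end{document}
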